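# A Hilbert space proof of the Mendelson–Pajor deviation inequality

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random vector in $\mathbb R^n$ or $\ell_2$ whose linear marginals are uniformly bounded in $L_4$ and whose length has a finite $\psi_\alpha$ norm, $\alpha\ge1$. We give a short, self-contained proof of the inequality of Mendelson and Pajor for the deviation of $N^{-1}\sum_{i=1}^N X_i\otimes X_i$ from its mean, where the $X_i$ are independent copies of $X$. The main step is one application of the triangle inequality in $L_2$. Symmetrization, the non-commutative Khintchine inequality and trace inequalities are not needed. The inequality is obtained at full strength, with two necessary corrections to its printed form: a factor $2$ for small deviations, and $\log 2$ in place of $\log 1$.

*Keywords:* Hoeffding decomposition; random operators; sample covariance; singular values

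## 1. Introduction

This note gives an elementary proof of the main theorem of Mendelson and Pajor (2006). Let $H$ be $\mathbb R^n$ or the real space $\ell_2$, and let $X_1,\dots,X_N$ be independent copies of a random vector $X$ in $H$. Write $X\otimes X$ for the operator $v\mapsto\langle X,v\rangle X$, and put

$$
\Lambda=\mathbb E(X\otimes X),\qquad W=\frac1N\sum_{i=1}^N X_i\otimes X_i-\Lambda .
$$

The theorem bounds the tail of $\|W\|$, assuming a fourth moment bound on the marginals of $X$ and a $\psi_\alpha$ bound on $\|X\|$. It therefore locates the singular values of the matrix with rows $X_1,\dots,X_N$. Its original uses were to sampling from convex bodies, following Bourgain (1999) and Rudelson (1999), and to estimating the spectrum of an integral operator.

The original proof depends on the following inequality of Rudelson (1999), a consequence of the non-commutative Khintchine inequality of Lust-Piquard and Pisier (1991). We quote it only for comparison.

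**Theorem 1.1.** *Let $x_1,\dots,x_N\in\mathbb R^n$, let $d=\min\{n,N\}$, and let $\varepsilon_i$ be independent symmetric signs. For $p\ge1$,*

$$
\Big(\mathbb E\Big\|\sum_{i=1}^N\varepsilon_i\,x_i\otimes x_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log d}\;\max_i\|x_i\|\;\Big\|\sum_{i=1}^N x_i\otimes x_i\Big\|^{1/2}.
$$

Mendelson and Pajor symmetrize and apply this conditionally on the sample. The unknown norm then appears on both sides, and they solve the resulting inequality for its moments.

Several other routes are now known. Oliveira (2010) derived Theorem 1.1, and a tail bound for bounded $X$, from the Golden–Thompson inequality. One can also truncate $X$ and apply a matrix Bernstein inequality (Tropp 2012; Minsker 2017), which rests on Lieb's concavity theorem; see Klochkov and Zhivotovskiy (2020) for truncation in this setting. The elementary arguments of Mackey *et al.* (2014) and Tropp (2016) avoid both of these theorems. They use an exchangeable pair or symmetrization, a summation by parts, and a trace inequality for powers of two non-commuting matrices. They then need a further estimate for a random sum of squares.

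The proof below has none of these steps. For a fixed vector $v$, the mean of $\langle Wv,v\rangle$ is zero. We show that, for bounded $X$, this stays nearly true when $v$ is replaced by a polynomial $f$ of low degree in the sample. Indeed, resampling $X_i$ makes $f$ independent of $X_i$, and on average over $i$ it moves $f$ very little. Since $Wv,W^2v,\dots,W^kv$ are such polynomials, the moments of $\|W\|$ can be bounded one factor at a time. The argument treats both ends of the spectrum together and is the same in finite and infinite dimension.

Letting a random matrix act on vector-valued polynomials of low degree is not a new idea. The closest work is that of Bandeira *et al.* (2026), who use it to prove and strengthen the non-commutative Khintchine inequality for Gaussian series, and who announce Bernstein-type inequalities by operator methods. It also appears in Heidary (2026) for sparse embeddings and in Meller (2026, Section 4) for matrices with independent entries. These authors work in bases of orthogonal polynomials and split the operator into parts, such as creation and annihilation operators. Substituting the Gaussian result for Theorem 1.1 would leave the symmetrization and the self-referential moment inequality in place.

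Our contribution is the direct estimate (2.2)–(2.3) below, which makes the splitting and both of those steps unnecessary. We have not seen it elsewhere. The resampling device in it is familiar from exchangeable pairs and from stability arguments in learning theory (Bousquet and Elisseeff 2002).

As for notation, $\|\cdot\|$ is the norm of $H$ or the operator norm, and $\|f\|_{L_2}=(\mathbb E\|f\|^2)^{1/2}$ for a random vector $f$. The letters $c$ and $C$ stand for positive absolute constants. From now on $d=\min\{n,N\}$ if $X$ lies almost surely in a subspace of finite dimension $n$, and $d=N$ otherwise. We exclude the trivial case $X=0$.

## 2. The deviation inequality

For $\alpha\ge1$, let $\|Z\|_{\psi_\alpha}$ be the infimum of those $K>0$ for which $\mathbb E\exp(|Z|^\alpha/K^\alpha)\le2$. Markov's inequality gives $\Pr(|Z|>s)\le2\exp(-s^\alpha/\|Z\|_{\psi_\alpha}^\alpha)$. The hypotheses are those of Mendelson and Pajor.

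**Assumption 2.1.** *There are $\rho>0$ and $\alpha\ge1$ such that*

(i) *$\mathbb E\langle X,\theta\rangle^4\le\rho^4$ for all unit vectors $\theta\in H$;*

(ii) *$Z=\|X\|$ has a finite $\psi_\alpha$ norm.*

**Theorem 2.1.** *Let $X$ satisfy Assumption 2.1 and let $N\ge1$. Put $\beta=(1+2/\alpha)^{-1}$ and*

$$
A_{d,N}=\|Z\|_{\psi_\alpha}\frac{\sqrt{\log d}\,(\log N)^{1/\alpha}}{\sqrt N},\qquad
B_{d,N}=\frac{\rho^2}{\sqrt N}+\|\Lambda\|^{1/2}A_{d,N},
$$

*where $\log1$, if it occurs in $A_{d,N}$, is read as $\log2$. Then, with $c=1/3000$,*

$$
\Pr(\|W\|\ge x)\le\exp\left[-\left(\frac{cx}{\max\{B_{d,N},A_{d,N}^2\}}\right)^{\beta}\right] \tag{2.1}
$$

*for every $x>0$ for which the right-hand side is at most $1/2$. Consequently, (2.1) holds for all $x>0$ with a factor $2$ on the right.*

**Remark.** Mendelson and Pajor print (2.1) for all $x>0$, without the factor $2$ or the convention on $\log 1$. Both corrections are needed, whatever the value of $c$.

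For the first, let $X$ be uniform on the standard basis of $\mathbb R^2$ and let $N=3$. Then $\|W\|\ge1/6$ always, while the right-hand side of (2.1) is less than $1$. The moment bound with which the original proof ends is equivalent, up to constants, to the form with the factor $2$.

For the second, let $n=1$, and let $X$ equal $1$ with probability $q\le1/2$ and $0$ otherwise. Take $\rho^2=\sqrt q$. Without the convention, the maximum in (2.1) is $\sqrt{q/N}$. For fixed $N$, the bound at $x=1/2$ then decays faster than any power of $q$ as $q\to0$, although $\Pr(\|W\|\ge1/2)\ge q^N$.

We turn to the proof. Let $\mathcal P_k$ be the linear span of the square-integrable $H$-valued functions of $(X_1,\dots,X_N)$ that depend on at most $k$ of the $X_i$. Let $X_0$ be a further independent copy of $X$, and let $f^{(i)}$ be obtained from $f$ by substituting $X_0$ for $X_i$.

The first step is the standard bound of total influence by degree (see O'Donnell 2014, Chapter 8). We include its proof, which uses the decomposition of Hoeffding (1948) and Efron and Stein (1981).

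**Lemma 2.2.** *If $f\in\mathcal P_k$, then $\sum_{i=1}^N\|f-f^{(i)}\|_{L_2}^2\le2k\|f\|_{L_2}^2$.*

**Proof.** Let $E_i$ denote integration in $X_i$. The $E_i$ are commuting orthogonal projections in $L_2$, so the functions

$$
f_I=\prod_{i\in I}(\mathrm{Id}-E_i)\prod_{i\notin I}E_i\,f,\qquad I\subset\{1,\dots,N\},
$$

are orthogonal, with $f=\sum_If_I$ and $f-E_if=\sum_{I\ni i}f_I$. Since $\mathrm{Id}-E_i$ annihilates every function that does not depend on $X_i$, we have $f_I=0$ when $|I|>k$. Given all variables other than $X_0$ and $X_i$, the vectors $f$ and $f^{(i)}$ are independent and identically distributed, with mean $E_if$. Hence

$$
\sum_i\|f-f^{(i)}\|_{L_2}^2=2\sum_i\|f-E_if\|_{L_2}^2=2\sum_I|I|\,\|f_I\|_{L_2}^2\le2k\|f\|_{L_2}^2.\qquad\square
$$

The main step deals with bounded vectors.

**Theorem 2.3.** *Suppose that $\|X\|\le R$ almost surely. For an integer $k\ge1$, put $\delta=R\sqrt{2k/N}$ and $\Delta=\delta\,(2\|\Lambda\|^{1/2}+\delta)$. Then*

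$$
\mathbb E\|W\|^{2k}\le d\,\Delta^{2k},\qquad\text{and hence}\qquad\Pr(\|W\|>2\Delta)\le d\,4^{-k}.
$$

**Proof.** Take $f\in\mathcal P_k$ with $\|f\|_{L_2}=1$, and set

$$
a=\Big(\frac1N\sum_{i=1}^N\mathbb E\langle X_i,f\rangle^2\Big)^{1/2},\qquad
b=\Big(\frac1N\sum_{i=1}^N\mathbb E\langle X_i,f^{(i)}\rangle^2\Big)^{1/2}.
$$

The vector $f^{(i)}$ is independent of $X_i$ and has the law of $f$, so $b^2=\mathbb E\langle\Lambda f,f\rangle\le\|\Lambda\|$. By the triangle inequality in $L_2$ and Lemma 2.2,

$$
|a-b|\le\Big(\frac1N\sum_{i=1}^N\mathbb E\langle X_i,f-f^{(i)}\rangle^2\Big)^{1/2}\le R\sqrt{\frac{2k}N}=\delta. \tag{2.2}
$$

Therefore

$$
|\mathbb E\langle Wf,f\rangle|=|a^2-b^2|\le\delta(2b+\delta)\le\Delta. \tag{2.3}
$$

Since $W$ is self-adjoint, polarization shows that for $f,g\in\mathcal P_k$ of norm one,

$$
|\mathbb E\langle Wf,g\rangle|\le\frac\Delta4\big(\|f+g\|_{L_2}^2+\|f-g\|_{L_2}^2\big)=\Delta .
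$$

Each summand of $W$ is bounded and involves at most one $X_i$, so $W$ maps $\mathcal P_{m-1}$ into $\mathcal P_m$ for every $m\ge1$. Choosing $g$ proportional to $Wf$, we get

$$
\|Wf\|_{L_2}\le\Delta\|f\|_{L_2}\qquad\text{for all }f\in\mathcal P_{k-1}.
$$

Apply this to $We_j,\dots,W^{k-1}e_j$, where $(e_j)$ is an orthonormal basis of $H$. As $\|W\|^{2k}=\|W^k\|^2\le\sum_j\|W^ke_j\|^2$,

$$
\mathbb E\|W\|^{2k}\le\sum_j\|W^ke_j\|_{L_2}^2\le\Delta^{2k-2}\sum_j\|We_j\|_{L_2}^2\le\Delta^{2k-2}\,\frac{\mathbb E\|X\|^4}{N}.
$$

The last inequality holds because $We_j$ is the centred average of $N$ independent copies of $\langle X,e_j\rangle X$.

It remains to check that $\mathbb E\|X\|^4/N\le d\Delta^2$. This quantity is always at most $R^4/N\le N\delta^4\le N\Delta^2$. If $X$ lies in an $n$-dimensional subspace, then $\mathbb E\|X\|^2\le n\|\Lambda\|$, so it is also at most $n\|\Lambda\|R^2/N\le n\|\Lambda\|\delta^2\le n\Delta^2$. The tail bound follows by Markov's inequality. $\square$

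A truncation completes the argument.

**Proof of Theorem 2.1.** For $t>0$, put

$$
R=\|Z\|_{\psi_\alpha}\big(t+\log(2N)\big)^{1/\alpha},\qquad k=\lceil t+\log d\rceil,\qquad\delta=R\sqrt{2k/N},
$$

so that $\Pr(Z>R)\le e^{-t}/N$. Define $\Lambda'$ and $W'$ like $\Lambda$ and $W$, but from the truncated vectors $X_i\mathbf 1_{\{\|X_i\|\le R\}}$. Then $0\le\Lambda'\le\Lambda$, and the Cauchy–Schwarz inequality gives

$$
\|\Lambda-\Lambda'\|=\sup_{\|\theta\|=1}\mathbb E\big(\langle X,\theta\rangle^2\mathbf 1_{\{Z>R\}}\big)\le\rho^2\Pr(Z>R)^{1/2}\le\frac{\rho^2}{\sqrt N}.
$$

With probability at least $1-e^{-t}$ no vector is truncated, in which case $W=W'+\Lambda'-\Lambda$. Apply Theorem 2.3 to $W'$. Since $\|\Lambda'\|\le\|\Lambda\|$ and $d\,4^{-k}\le e^{-t}$,

$$
\Pr\Big(\|W\|>\frac{\rho^2}{\sqrt N}+4\|\Lambda\|^{1/2}\delta+2\delta^2\Big)\le2e^{-t}. \tag{2.4}
$$

We now express this in the form (2.1). Write $M=\max\{B_{d,N},A_{d,N}^2\}$ and $u=(cx/M)^\beta$. By hypothesis $u\ge\log2$. Take $t=2u$, so that $t\ge1$ and $2e^{-t}\le e^{-u}$. Then

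$$
t+\log(2N)\le4t\log N\qquad\text{and}\qquad k\le4t\log d,
$$

with $\log1$ read as $\log2$ on the right-hand sides. As $\alpha\ge1$ and $1/\alpha+1/2=1/(2\beta)$, it follows that $\delta\le12\,t^{1/(2\beta)}A_{d,N}$. Using $1/\beta\le3$, we see that the threshold in (2.4) is at most

$$
t^{1/\beta}\big(48B_{d,N}+288A_{d,N}^2\big)\le336\cdot8\,u^{1/\beta}M=2688\,cx<x .
$$

Thus $\Pr(\|W\|\ge x)\le e^{-u}$, which is (2.1). Finally, if $u<\log2$ then $2e^{-u}>1$, so the bound with the factor $2$ holds for all $x>0$. $\square$

## 3. Applications

We indicate how the two applications considered by Mendelson and Pajor follow from these estimates. The conclusions are known, and the classical facts quoted here play no part in Section 2.

First, let $X$ be uniformly distributed on a symmetric convex body in $\mathbb R^n$, normalized so that $\Lambda=\mathrm{Id}$. Then $\|Z\|_{\psi_2}\le C\sqrt n$ by Alesker (1995), and Assumption 2.1(i) holds with $\rho=C$ by Borell's inequality (see Milman and Schechtman 1986).

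**Corollary 3.1.** *For such an $X$, let $\Gamma$ be the matrix with rows $X_1,\dots,X_N$. Suppose that $t\ge1$, $0<\varepsilon<1$ and*

$$
N\ge C_0\,\varepsilon^{-2}n\,(t+\log N)(t+\log n),
$$

*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-2e^{-t}$, all $n$ singular values of $\Gamma$ lie between $\sqrt{(1-\varepsilon)N}$ and $\sqrt{(1+\varepsilon)N}$.*

**Proof.** Here $W=N^{-1}\Gamma^*\Gamma-\mathrm{Id}$. In (2.4) with $\alpha=2$, both $\rho^2/\sqrt N$ and $\delta$ are at most $C\varepsilon/\sqrt{C_0}$. The threshold is therefore at most $\varepsilon$ when $C_0$ is large. $\square$

For convex bodies, Adamczak *et al.* (2010) showed by other methods that the logarithmic factors can be removed.

Second, let $L$ be a continuous positive-definite kernel on a compact metric space $\Omega$, and let $\nu$ be a probability measure with support $\Omega$. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the associated integral operator on $L_2(\nu)$. For independent points $s_1,\dots,s_N$ with law $\nu$, denote by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the eigenvalues of the normalized Gram matrix $N^{-1}(L(s_i,s_l))_{i,l\le N}$. Finite sequences are extended by zeros.

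**Corollary 3.2.** *In this setting, let $R^2=\max_sL(s,s)$, $t>0$ and $k=\lceil t+\log N\rceil$. With probability at least $1-e^{-t}$,*

$$
\sup_j|\hat\lambda_j-\lambda_j|\le4R\sqrt{\frac{2k\lambda_1}N}+\frac{4kR^2}N .
$$

**Proof.** Mercer's theorem gives $L(s,s')=\sum_j\lambda_j\phi_j(s)\phi_j(s')$, with $(\phi_j)$ orthonormal in $L_2(\nu)$. The vector $X(s)=(\sqrt{\lambda_j}\,\phi_j(s))_j\in\ell_2$ has norm at most $R$, and $\Lambda$ is diagonal with entries $\lambda_j$. The operator $N^{-1}\sum_iX(s_i)\otimes X(s_i)$ has the same non-zero eigenvalues as the normalized Gram matrix. By the min–max principle, $\sup_j|\hat\lambda_j-\lambda_j|\le\|W\|$, and Theorem 2.3 applies with $d\le N$. $\square$
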